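# Optimal rates for sequential quadratic methods in convex composite NDO

Claude

*Autonomous unpublished manuscript*

There are two classical second order sufficient conditions for minimizing $F:=h\circ f$, where $h$ is convex on $\mathbb R^m$ and $f$ is smooth. Fletcher's condition uses a single multiplier, while that of Ioffe and Burke lets the multiplier depend on the direction. We determine the local rate of convergence that each condition permits when $f''$ is Lipschitz and nothing further is assumed about $h$.

Under the first condition, a stabilized sequential quadratic method that is given a bound on the multiplier attains a small accuracy $\delta$ after $O(\sqrt{m\log(1/\delta)})$ subproblems. It needs no constraint qualification, error bound, or good multiplier estimate. The subproblems may be nonconvex and are solved globally, although stationary points suffice when a good multiplier estimate is available. The dependence on $\delta$ is optimal in the worst case among deterministic methods that access $h$ through quadratic subproblems with a bounded number of linear inequalities. Under the second condition the optimal count for these methods is of order $\log(1/\delta)$, so none of them is always superlinear.

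*Key words:* Composite functions, second order conditions, stabilized SQP, superlinear convergence, lower bounds.

## 1. Introduction

We consider the problem

$$\text{P:}\qquad \text{minimize}\quad F(x):=h(f(x))\quad\text{over } x\in\mathbb R^n,$$

where $f:\mathbb R^n\to\mathbb R^m$ is smooth. Burke [3] extended the second order theory of Ioffe [13] from sublinear functions $h$ to all finite convex functions. He also compared his sufficient condition, which involves a maximum over the multipliers, with the more restrictive single multiplier condition of Fletcher [9]. In smooth optimization the second order sufficient condition is what makes Newton's method converge rapidly. We ask whether either of these conditions plays that role for an arbitrary convex $h$.

The natural methods for P linearize $f$ inside $h$ and add a quadratic term. Their local theory is well developed when $h$ has special structure. Womersley [20] treats polyhedral $h$, and Burke and Engle [4] treat piecewise linear-quadratic $h$. To handle nonunique multipliers in nonlinear programming, Wright [21] and Hager [11] developed the stabilized method. Fernández and Solodov [8] proved its superlinear convergence under the single multiplier condition alone, and Hang and Sarabi [12] have recently carried the method over to piecewise linear-quadratic $h$.

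These results rest on an error bound for the primal-dual optimality system, which the structure of $h$ supplies. The stabilized method must also start near a suitable multiplier, a real difficulty in view of the attraction to critical multipliers described in [14]. For general $h$, the superlinear results known to us either assume such an error bound, as in [5], or concern the sum of a smooth and a convex function, as in [15]. Linear convergence under a primal error bound is established in [7].

We obtain three results.

1. The single mult iplier condition by itself permits superlinear convergence, for every $h$ (Theorem 4.2). After $k$ iterations, each with two subproblems, the error is at most $\exp(-(k-k_0)^2/625m)$. A second version has error eventually at most $k^{-k/100}$, with no dependence on the dimensions. The method starts near the solution, but about the multiplier it needs only a bound. The function $h$ may take the value $+\infty$, so that programs over arbitrary closed convex cones are covered. With the condition in the form (2.3), $h$ need not even be convex.

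2. The exponent $k^2$ cannot be improved (Theorem 5.2). In particular, for general convex $h$ no method in the class of Section 5 has an order of convergence greater than one.

3. Under the condition of Ioffe and Burke, the best rate that such a method can guarantee is linear (Theorem 6.1).

Thus the difference between Theorems 4.1 and 4.8 of [3] is, in the worst case, the difference between linear and superlinear convergence.

Our subproblem is that of [21, 11], with a trust region added. The new ingredient is an alternative, Theorem 3.6. Two successive subproblems either certify a large reduction of the primal error, or produce a hyperplane that separates the multiplier estimate from the unknown multiplier. The margin of separation does not shrink with the primal error, and so the second outcome is rare. We count its occurrences by the classical centroid and relaxation arguments [10, 16, 1]. The lower bounds use the idea of a resisting oracle, due to Nemirovsky and Yudin [16].

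Norms are Euclidean unless otherwise indicated, and $B(x,r)$ denotes a closed ball.

## 2. A review of the second order sufficient conditions

Throughout, $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, $F(z)$ is finite, and $f$ has a Lipschitz second derivative near $z$. Convexity of $h$ is stated where it is used. The Lagrangian and the multiplier set of [3] are

$$L(x,y):=\langle y,f(x)\rangle-h^*(y),\qquad M(z):=\{y\in\partial h(f(z)): A^{\mathrm T}y=0\},$$

where $A:=f'(z)$. For every $y\in\mathbb R^m$ we write $\nabla^2_{xx}L(x,y)$ for $\sum_i y_i\nabla^2f_i(x)$. When $h$ is convex, set

$$D(z):=\{d:\langle y,Ad\rangle\le 0\ \text{ for all } y\in\partial h(f(z))\}.$$

For finite $h$ this is the cone $\{d:F'(z;d)\le0\}$. The condition of Ioffe and Burke is that $M(z)\ne\emptyset$ and

$$\max\{d^{\mathrm T}\nabla^2_{xx}L(z,y)d: y\in M(z)\}>0\quad\text{for all } d\in D(z)\setminus\{0\}.\tag{2.1}$$

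Fletcher's condition is that, for some $\bar y\in M(z)$, the matrix $H:=\nabla^2_{xx}L(z,\bar y)$ satisfies

$$d^{\mathrm T}Hd>0\quad\text{for all } d\in D(z)\setminus\{0\}.\tag{2.2}$$

We work with a weaker single multiplier condition, which also takes the curvature of $h$ into account: there are $\bar y\in\mathbb R^m$ and $c,r,\tau>0$ such that

$$h(f(x)-u)+\langle\bar y,u\rangle+r\|u\|^2\ge F(z)+c\|x-z\|^2\quad\text{for all }x\in B(z,\tau),\ u\in\mathbb R^m.\tag{2.3}$$

This is quadratic growth of Rockafellar's augmented Lagrangian [18]. The next fact is known in various forms (see [17, 18]), and we include its short proof. Put

$$\beta(v):=h(f(z)+v)-h(f(z))-\langle\bar y,v\rangle,$$

and recall from [19] the second subderivative $\mathrm d^2h(v):=\liminf_{t\downarrow0,\,v'\to v}2t^{-2}\beta(tv')$.

**Proposition 2.4.** *Suppose that $A^{\mathrm T}\bar y=0$, that $\beta\ge-\rho\|\cdot\|^2$ for some $\rho\ge 0$, and that $d^{\mathrm T}Hd+\mathrm d^2h(Ad)>0$ for all $d\neq0$. Then* (2.3) *holds. In particular,* (2.2) *implies* (2.3) *when $h$ is convex.*

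**Proof.** Suppose that $(x_j,u_j)$ violates (2.3) with $c=\tau=1/j$ and $r=j$. Put $e_j:=x_j-z$ and $v_j:=f(x_j)-f(z)-u_j$. Then

$$\beta(v_j)+\langle\bar y,f(x_j)-f(z)\rangle+j\|u_j\|^2<\|e_j\|^2/j.$$

The first term is at least $-C(\|e_j\|^2+\|u_j\|^2)$, and the second equals $\frac12e_j^{\mathrm T}He_j+O(\|e_j\|^3)$. Hence $e_j\ne0$ for large $j$, and $u_j=o(\|e_j\|)$. Along a subsequence, $e_j/\|e_j\|\to d$ and $v_j/\|e_j\|\to Ad$. This gives $d^{\mathrm T}Hd+\mathrm d^2h(Ad)\le0$, a contradiction.

If $h$ is convex and $\bar y\in M(z)$, then $\beta(v)\ge\langle y-\bar y,v\rangle$ for all $y\in\partial h(f(z))$. Thus $\mathrm d^2h(Ad)$ is nonnegative, and it is $+\infty$ for $d\notin D(z)$. □

## 3. A stabilized subproblem and a separation result

In this section and the next we assume (2.3). After decreasing $\tau$, we let $\Lambda$ be both a bound and a Lipschitz constant for $f''$ on $B(z,\tau)$. We suppose that $y_0\in\mathbb R^m$ and $R>0$ are known with

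$$\|\bar y-y_0\|\le R/2.$$

The number $R$ may be arbitrarily large. The letter $C$ denotes constants that depend only on $c,r,\tau,\Lambda,R$ and $\|y_0\|$, and "$\theta$ small" refers to a threshold that depends only on these quantities.

Let $\theta\in(0,1)$, let $\hat y\in B(y_0,R)$, and let $X$ be a closed ball of radius $\Delta$ with

$$z\in X,\qquad \Delta\le\theta^6,\qquad\sigma:=\Delta^2/\theta^5.\tag{3.1}$$

Note that $\sigma\le\theta^7$. For $x\in X$ write $f_x(\xi):=f(x)+f'(x)(\xi-x)$ and $\hat H:=\nabla^2_{xx}L(x,\hat y)$. The subproblem $\mathrm Q(x)$ is to minimize, over $\xi\in X$ and $w\in\mathbb R^m$, the function

$$\phi_x(\xi,w):=h(w)+\langle\hat y,f_x(\xi)-w\rangle+\frac1{2\sigma}\|f_x(\xi)-w\|^2+\frac12(\xi-x)^{\mathrm T}\hat H(\xi-x).$$

For convex $h$, minimizing the first three terms over $w$ gives

$$\max_y\Big\{\langle y,f_x(\xi)\rangle-h^*(y)-\frac\sigma2\|y-\hat y\|^2\Big\},$$

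which is the usual stabilized form. For small $\theta$ a global solution exists, since (2.3) at the point $z$ shows that $\phi_x$ is coercive in $w$ once $1/2\sigma>r$.

**Lemma 3.2.** *Let $\theta$ be small and let $(\xi,w)$ be a global solution of $\mathrm Q(x)$. Put $d:=\xi-x$, $e:=\xi-z$ and $u:=f(\xi)-w$. Then*

$$\frac c2\|e\|^2+\frac{\|u\|^2}{8\sigma}\le\langle\bar y-\hat y,u\rangle+C\Big(\frac{\|d\|^4}\sigma+\|d\|^3\Big).\tag{3.3}$$

**Proof.** Put $\omega(t):=t^4/\sigma+t^3$. Consider first any feasible pair $(\xi,w)$ with $h(w)$ finite, and let $p:=f(\xi)-f_x(\xi)$. Taylor's theorem gives

$$\|p\|\le\tfrac12\Lambda\|d\|^2,\qquad \big|\tfrac12d^{\mathrm T}\hat Hd-\langle\hat y,p\rangle\big|\le C\|d\|^3.$$

Since $f_x(\xi)-w=u-p$ and $\|u-p\|^2\ge\frac12\|u\|^2-\|p\|^2$, we get

$$\phi_x(\xi,w)\ge h(w)+\langle\hat y,u\rangle+\frac{\|u\|^2}{4\sigma}-C\omega(\|d\|).$$

The same expansion at the feasible pair $(z,f(z))$ gives $\phi_x(z,f(z))\le F(z)+C\omega(\|z-x\|)$. Moreover,

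$$\omega(\|z-x\|)\le16\big(\omega(\|d\|)+\omega(\|e\|)\big),\qquad \omega(\|e\|)\le6\theta^5\|e\|^2,$$

the latter because $\|e\|\le2\Delta$. Now bound $h(w)=h(f(\xi)-u)$ from below by (2.3). For small $\theta$ we have $r\le1/16\sigma$, and so

$$\frac c2\|e\|^2+\frac{3\|u\|^2}{16\sigma}\le\langle\bar y-\hat y,u\rangle+C\omega(\|d\|)+\phi_x(\xi,w)-\phi_x(z,f(z)).\tag{3.4}$$

For a global solution the last difference is nonpositive. □

Global solutions are unnecessary under the customary assumption that a good multiplier estimate is available. A stationary point of $\mathrm Q(x)$ is a feasible pair, with finite value, at which every feasible directional derivative is nonnegative.

**Lemma 3.5.** *Let $h$ be convex and let $\bar y$ satisfy* (2.2). *There is an $R_0>0$ such that, if $R\le R_0$, then* (3.3) *holds at every stationary point of $\mathrm Q(x)$ for all small $\theta$. Here the threshold for $\theta$ also depends on $R_0$.*

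**Proof.** We claim that, for some $\gamma>0$,

$$e^{\mathrm T}He+\gamma^{-1}\|v-Ae\|^2\ge\gamma\|e\|^2$$

for all $e$ and all $v$ such that $\partial h(f(z)+v)$ meets $B(\bar y,\gamma)$. Otherwise there are $e_j\ne0$, $v_j$ and $y_j\in\partial h(f(z)+v_j)$ with

$$y_j\to\bar y,\qquad e_j/\|e_j\|\to d,\qquad v_j/\|e_j\|\to Ad,\qquad d^{\mathrm T}Hd\le0.$$

Monotonicity gives $\langle y_j-y,v_j\rangle\ge0$ for each $y\in\partial h(f(z))$. In the limit $d\in D(z)$, contrary to (2.2). Set $R_0:=\gamma/(20+4\Lambda)$.

Let $(\xi,w)$ be stationary. As $\phi_x$ is the sum of a convex function and its last term,

$$\phi_x(\xi,w)-\phi_x(z,f(z))\le-\tfrac12e^{\mathrm T}\hat He.$$

In particular, (3.4) gives $\|u\|^2/8\sigma\le2R\|u\|+C\Delta^2$, whence $\|u\|/\sigma\le16R+C\theta^{5/2}$. Stationarity in $w$ says that $y:=\hat y+(u-p)/\sigma$ belongs to $\partial h(w)$. For small $\theta$,

$$\|y-\bar y\|\le18R+C\theta^{5/2}\le\gamma.$$

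The claim therefore applies to $v:=w-f(z)$. Here $\|v-Ae\|\le\|u\|+\Lambda\|e\|^2$ and $\|\hat H-H\|\le\gamma/2+C\Delta$. For small $\theta$ it follows that $-\frac12e^{\mathrm T}\hat He\le\|u\|^2/\gamma\le\|u\|^2/16\sigma$. Substitute this into (3.4). □

From now on a *solution* of $\mathrm Q(x)$ means a global solution or, under the hypotheses of Lemma 3.5, any stationary point.

**Theorem 3.6.** *Assume* (3.1) *with $\theta$ small. Let $(\xi_1,w_1)$ solve $\mathrm Q(x)$, let $(\xi_2,w_2)$ solve $\mathrm Q(\xi_1)$, and put $u_i:=f(\xi_i)-w_i$.*

(1) *If $\|u_2\|\le\theta^3\Delta^2$, then $\|\xi_2-z\|\le\theta\Delta$.*

(2) *Otherwise the vector*

$$g:=\begin{cases}u_2&\text{if }\|\xi_2-\xi_1\|\le\theta^2\Delta,\\ u_1+u_2&\text{if }\|\xi_2-\xi_1\|>\theta^2\Delta\end{cases}\tag{3.7}$$

*is nonzero and satisfies $\langle g,\bar y-\hat y\rangle\ge\theta^9\|g\|$.*

**Proof.** With $\xi_0:=x$, put

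$$E_i:=\|\xi_i-z\|/\Delta,\qquad S_i:=\|\xi_i-\xi_{i-1}\|/\Delta\le2,\qquad U_i:=u_i/\Delta^2.$$

Dividing (3.3) by $\Delta^2$ gives

$$\frac c2E_i^2+\frac{\theta^5}8\|U_i\|^2\le\langle\bar y-\hat y,U_i\rangle+C(\theta^5S_i^4+\theta^6S_i^3),\qquad i=1,2.\tag{3.8}$$

If $\|U_2\|\le\theta^3$, then $E_2^2\le C\theta^3\le\theta^2$. This proves (1).

Suppose that $\|U_2\|>\theta^3$ and $S_2\le\theta^2$. For $i=2$ the last term of (3.8) is at most $C\theta^{12}\le\theta^5\|U_2\|^2/16$. Hence

$$\langle\bar y-\hat y,U_2\rangle\ge\frac{\theta^5}{16}\|U_2\|^2\ge\theta^9\|U_2\|.$$

Suppose finally that $S_2>\theta^2$. Then $E_1^2+E_2^2\ge S_2^2/2>\theta^4/2$. Add the two inequalities (3.8) and put $U:=U_1+U_2$ to obtain

$$\langle\bar y-\hat y,U\rangle\ge\frac c4\theta^4-C\theta^5+\frac{\theta^5}{16}\|U\|^2\ge\theta^5\Big(1+\frac{\|U\|^2}{16}\Big).$$

The right side is positive, so $U\ne0$. It is also at least $\frac12\theta^5\|U\|\ge\theta^9\|U\|$. □

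## 4. Superlinear convergence under the single multiplier condition

The method has two versions, (a) and (b).

**Algorithm 4.1.** The data are $x_0,\Delta_0,y_0,R$ and $\theta_0$. Initially $\hat y:=y_0$ and $Y:=B(y_0,R)$. Iteration $k$ proceeds as follows.

*Step 1.* With $t:=\log(1/\Delta_k)$, set

$$\text{(a)}\ \ \theta:=\min\{\theta_0,\exp(-\sqrt{t/m})\},\qquad\text{(b)}\ \ \theta:=\min\{\theta_0,t^{-1/40}\}.$$

Let $X:=B(x_k,\Delta_k)$ and $\sigma:=\Delta_k^2/\theta^5$.

*Step 2.* Solve $\mathrm Q(x_k)$ and then $\mathrm Q(\xi_1)$, as in Theorem 3.6.

*Step 3 (serious step).* If $\|u_2\|\le\theta^3\Delta_k^2$, set $x_{k+1}:=\xi_2$ and $\Delta_{k+1}:=\theta\Delta_k$.

*Step 4 (null step).* Otherwise set $x_{k+1}:=x_k$ and $\Delta_{k+1}:=\Delta_k$, and form $g$ by (3.7).

(a) Replace $Y$ by $\{y\in Y:\langle g,y-\hat y\rangle\ge0\}$, and then $\hat y$ by the centroid of $Y$.

(b) Replace $\hat y$ by the projection of $\hat y+\theta^9g/\|g\|$ onto $B(y_0,R)$.

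Our main result is the following.

**Theorem 4.2.** *Let $h$ be lower semicontinuous, let $f''$ be Lipschitz near $z$, and suppose that* (2.3) *holds for some $\bar y\in B(y_0,R/2)$. There is a $\bar\theta\in(0,e^{-6}]$, depending only on $c,r,\tau,\Lambda,R$ and $\|y_0\|$, with the following property. If the subproblems are solved globally and*

$$\theta_0\le\bar\theta,\qquad\|x_0-z\|\le\Delta_0\le\theta_0^6,$$

*then $\|x_k-z\|\le\Delta_k$ for all $k$. Moreover, for $0<\delta<\Delta_0$ and $T:=\log(1/\delta)$, the number of indices $k$ with $\Delta_k>\delta$ is at most*

$$\text{(a)}\ \ 25\sqrt{mT}+22m\log(1/\theta_0),\qquad\text{(b)}\ \ 82\,T/\log T+\theta_0^{-20}.$$

*If $h$ is convex, $\bar y$ satisfies* (2.2), *and $R\le R_0$, then the same is true when arbitrary stationary points of the subproblems are used, with $\bar\theta$ depending also on $R_0$.*

**Proof.** Choose $\bar\theta\le e^{-6}$ so small that Theorem 3.6 applies, $\bar\theta^9\le R/2$, and $R\le1/\bar\theta$. Since $t\ge36$, both rules in Step 1 give $\Delta_k\le\theta^6$. By Theorem 3.6(1) and induction, (3.1) holds at every iteration. In particular $\|x_k-z\|\le\Delta_k$.

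Consider the iterations with $\Delta_k>\delta$. In each of them $\theta\ge\theta_*$, where $\theta_*$ is the value given by Step 1 for $t=T$.

(a) By Theorem 3.6(2), no null step removes any point of $B(\bar y,\theta_*^9)$ from $Y$. Grünbaum's theorem [10] states that each half-space bounded by a hyperplane through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. After $\nu$ null steps we therefore have $(1-1/e)^\nu R^m\ge\theta_*^{9m}$. Thus

$$\nu\le22m\log(1/\theta_*)\le22\sqrt{mT}+22m\log(1/\theta_0).$$

A serious step increases $t$ by at least $\sqrt{t/m}$, and hence $\sqrt t$ by at least $1/(3\sqrt m)$. Since $\sqrt t\ge6$ initially, there are at most $3\sqrt{mT}$ serious steps.

(b) By Theorem 3.6(2) and the nonexpansiveness of the projection, a null step decreases $\|\hat y-\bar y\|^2$ by at least $\theta^{18}$. The number of null steps is therefore at most

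$$R^2\theta_*^{-18}\le\theta_*^{-20}\le\theta_0^{-20}+\sqrt T.$$

A serious step increases $t$ by at least $\max\{6,\frac1{40}\log t\}$. At most $\sqrt T/6$ of them have $t<\sqrt T$, and at most $80T/\log T+1$ have $\sqrt T\le t<T$. The bound follows because $6\le\sqrt T\le T/\log T$. □

With $k_0:=22m\log(1/\theta_0)$, version (a) thus satisfies

$$\|x_k-z\|\le\exp\big(-(k-k_0)^2/625m\big)\quad\text{for all }k\ge k_0.\tag{4.3}$$

Version (b) satisfies $\|x_k-z\|\le k^{-k/100}$ for all large $k$. Both rates are R-superlinear. Observe that the proof does not require the estimates $\hat y$ to converge.

The theorem counts subproblems, and no attempt has been made to obtain practical constants. The centroid in (a) is expensive to compute when $m$ is large, whereas the update in (b) is explicit.

## 5. The rate cannot be improved

We now specify the class of methods for which we prove lower bounds. The map $f$ is known completely, while the finite convex function $h$ is accessible only through subproblems.

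A *query of size $p$* is a problem

$$\text{minimize}\quad h(w)+q(w,v)\quad\text{subject to}\quad(w,v)\in\Pi\tag{5.1}$$

that has a solution for every finite convex $h$. Here $v$ is a vector of auxiliary variables of any dimension, and $q$ is any polynomial of degree at most two, convex or not. The set $\Pi$ is defined by linear equations and at most $p$ linear inequalities. An *answer* consists of a global solution $(w,v)$, chosen by the oracle in case of ties, together with the germ of $h$ at $w$.

A *method of size $p$* is any deterministic rule that chooses such queries on the basis of earlier answers, and that outputs a point $x_k$ after the $k$th answer.

The definition covers evaluations of $h$ and $\partial h$, and proximal and prox-linear steps. It also covers Newton, quasi-Newton, stabilized and second order correction steps with a box trust region. Sections 3 and 4 remain valid when $X$ is replaced by its circumscribed cube, with constants that then depend on $n$. Indeed, the shape of $X$ enters only through its convexity, compactness and diameter. In that form Algorithm 4.1 is a method of size $2n$.

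Both lower bounds are proved by the same scheme. We construct convex functions $h_0\le h_1\le\cdots$ with a finite supremum $h$, and closed sets $B_0\supset B_1\supset\cdots$, such that $h_{k+1}=h_k$ outside $B_k$. The $k$th query is answered correctly for $h_k$ by a point $w\notin B_k$. Since $h\ge h_k$, with equality near $w$, this answer is also correct for $h$.

After each output $x$ we insert an additional query with $\Pi=\{f(x)\}$. Consequently $f(x_k)\notin B_{2k}$.

**Theorem 5.2.** *Let $f(x):=(x,x^2)$ for $x\in\mathbb R$. For each $p$ there is a constant $C_p$ with the following property. For every method of size $p$ and every $r_0\in(0,1]$, there are a finite convex $h$, a global minimizer $z\in[-r_0,r_0]$ of $F$, and correct answers to all queries, such that*

$$|x_k-z|\ge r_0\exp(-C_pk^2)\quad\text{for all }k\ge1.$$

*Moreover, some $\bar y\in M(z)$ satisfies $\|\bar y\|\le5$ and $\nabla^2_{xx}L(z,\bar y)\ge2$, so that* (2.2) *holds.*

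**Proof.** Define

$$\ell_\zeta(w):=w_2-2\zeta w_1+\zeta^2,\qquad N_{\zeta,r}(w):=\max\{|\ell_\zeta(w)|,\ r|w_1-\zeta|\}.$$

Then $\ell_\zeta(f(x))=(x-\zeta)^2$, and

$$\ell_\zeta(w)=\ell_{\zeta'}(w)+2(\zeta'-\zeta)(w_1-\zeta')+(\zeta'-\zeta)^2.\tag{5.3}$$

At stage $k$ we shall have $B_k=\{w:N_{z_k,r_k}(w)\le r_k^2\}$ and

$$h_k\ge\psi_k:=b_k+\lambda_k\ell_{z_k}+\alpha_kN_{z_k,r_k},\quad\text{with equality on }B_k.$$

Put $J:=2^p$ and $\alpha_k:=\frac12(16J)^{-k}$. Start with $z_0=b_0=0$, $\lambda_0=1$ and $h_0=\psi_0$. Each stage increases $\lambda_k$ by at most $\alpha_k/4$, so all the coefficients $\lambda$ below lie in $[1,2]$.

*The candidates.* Make the change of variables $w\mapsto((w_1-z_k)/r_k,\ \ell_{z_k}(w)/r_k^2)$, subtract $b_k$ from the objective, and divide it by $r_k^2$. This preserves the class of queries and, by (5.3), the form of the functions $\ell$ and $N$. We may thus assume that

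$$\psi_k(w)=\lambda w_2+\alpha\|w\|_\infty,\qquad B_k=[-1,1]^2,$$

where $\lambda=\lambda_k$ and $\alpha=\alpha_k$. Let $\rho:=\kappa\alpha^2$, where $\kappa\le1/(100J)$ will be chosen in terms of $p$ alone. For $i,j\in\{0,\dots,J\}$ put

$$\zeta_i:=\frac{i\alpha}{100J},\qquad\psi_{ij}:=\frac\alpha4+\Big(\lambda+\frac{j\alpha}{4J}\Big)\ell_{\zeta_i}+\frac\alpha{16J}N_{\zeta_i,\rho},$$

$$h_{ij}:=\max\{h_k,\psi_{ij}\},\qquad B^i:=\{w:N_{\zeta_i,\rho}(w)\le\rho^2\}.$$

If $\|w\|_\infty\ge1$, then $|\ell_{\zeta_i}(w)-w_2|\le3\zeta_i\|w\|_\infty$ and $N_{\zeta_i,\rho}(w)\le2\|w\|_\infty$. Hence

$$\psi_{ij}(w)-\lambda w_2\le\big(\tfrac14+\tfrac14+\tfrac6{100}+\tfrac18\big)\alpha\|w\|_\infty<\alpha\|w\|_\infty,$$

and so $h_{ij}=h_k$ outside $B_k$. On $B^i$ we have $\|w\|_\infty\le\alpha/50$, so that $h_k\le3\alpha/50<\alpha/5\le\psi_{ij}$ there. Thus $B^i\subset\frac12B_k$, and $h_{ij}=\psi_{ij}$ on a neighborhood of $B^i$.

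*The choice of a candidate.* We claim that for some $(i,j)$ the next query, posed for $h_{ij}$, has a solution with $w\notin B^i$.

Suppose not, and select one solution for each $(i,j)$. There are at most $J$ possible sets of active inequalities. For each $i$, two values of $j$ give the same active set, and for two values of $i$ these repeated sets coincide. We obtain three solutions $(w^a,v^a)$, $a=1,2,3$, with a common active set. The first two belong to the same point $\zeta=\zeta_i$ and to different $j$, and the third belongs to a point $\zeta'\ne\zeta$. Put $t:=|\zeta-\zeta'|\ge\alpha/(100J)\ge\rho$.

By first order optimality, the $a$th candidate has a subgradient $y^a$ at $w^a$ such that $(y^a,0)+\nabla q(w^a,v^a)$ is orthogonal to the differences of the three solutions. The symmetry of $\nabla^2q$ then gives

$$\langle y^1-y^2,w^3-w^2\rangle=\langle y^3-y^2,w^1-w^2\rangle.\tag{5.4}$$

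From the form of $\psi_{ij}$, we have $y^a=\mu_a\nabla\ell_\zeta+(\nu_a,0)$ for $a=1,2$, and the same with $\zeta'$ for $a=3$. Here

$$|\mu_a|\le3,\qquad|\nu_a|\le\rho,\qquad|\mu_1-\mu_2|\ge\frac\alpha{4J}-\frac{2\alpha}{16J}=\frac\alpha{8J}.$$

Identity (5.3) gives, with absolute implied constants,

$$\ell_\zeta(w^3)-\ell_\zeta(w^2)=t^2+O(t\rho),\qquad \ell_{\zeta'}(w^1)-\ell_{\zeta'}(w^2)=O(t\rho),$$

while $\ell_\zeta(w^1)-\ell_\zeta(w^2)=O(\rho^2)$. The terms of (5.4) that contain the $\nu_a$ are also $O(t\rho)$. Hence $(\mu_1-\mu_2)t^2=O(t\rho)$, which implies $\alpha^2/(800J^2)=O(\kappa\alpha^2)$. This is false for small $\kappa$, and the claim follows.

Take this $h_{ij}$, $\psi_{ij}$ and $B^i$, written in the original variables, as $h_{k+1}$, $\psi_{k+1}$ and $B_{k+1}$. Then $r_{k+1}=\kappa\alpha_k^2r_k$.

*The limit.* The sequences $z_k$, $b_k$ and $\lambda_k$ converge, say to $z$, $b$ and $\bar\lambda\in[1,2]$, and $|z-z_k|\le r_k/2$. Since $\psi_k\to b+\bar\lambda\ell_z$ pointwise, the function $h=\sup_k\psi_k$ is finite and satisfies $h\ge b+\bar\lambda\ell_z$. As $f(z)\in B_k$ for every $k$,

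$$h(f(z))=\lim_k\psi_k(f(z))=b.$$

Therefore $F(x)\ge F(z)+(x-z)^2$, and $\bar y:=\bar\lambda(-2z,1)$ belongs to $M(z)$ and has the stated properties. Finally, $f(x_k)\notin B_{2k}$ means that $|x_k-z_{2k}|>r_{2k}$. Thus $|x_k-z|>r_{2k}/2\ge r_0\exp(-C_pk^2)$. □

All of these examples satisfy the hypotheses of Theorem 4.2 with the same constants. The exponent $k^2$ in (4.3) is therefore exact.

## 6. The condition with several multipliers

Let $h$ be finite and convex. Condition (2.1) implies that $F(x)\ge F(z)+c\|x-z\|^2$ near $z$ for some $c>0$. Indeed, a sequence violating this has a limiting direction $d\in D(z)$, and the inequalities $F\ge L(\cdot,y)$ for $y\in M(z)$ then contradict (2.1).

A linear rate is now easy to attain. Suppose that $z$ lies in a cube of small side $\Delta$. Divide the cube into $K^n$ equal cubes. On each of them minimize $h\circ f_x$, where $x$ is its center, and keep the point $\xi$ with the least value. Then $F(\xi)\le F(z)+C(\Delta/K)^2$. For a sufficiently large fixed $K$, this places $z$ in the cube of side $\Delta/2$ centered at $\xi$.

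No method of bounded size can guarantee more. Let $n_1,n_2,n_3\in\mathbb R^2$ be unit vectors at mutual angles $2\pi/3$, and define $W:\mathbb R^2\to\mathbb R^3$ by

$$W_i(x):=\langle n_i,x\rangle^2-\tfrac23\|x\|^2.$$

These three forms are linearly independent, and $\max_iW_i(x)\ge\|x\|^2/12$.

**Theorem 6.1.** *Let $f(x):=(x,W(x))\in\mathbb R^5$. For each $p$ there is an $\eta_p>0$ with the following property. For every method of size $p$ and every $r_0\in(0,1]$, there are a finite convex $h$, a global minimizer $z\in B(0,r_0)$ of $F$, and correct answers to all queries, such that*

$$\|x_k-z\|\ge r_0\eta_p^k\quad\text{for all }k\ge1.$$

*Moreover, $\max\{d^{\mathrm T}\nabla^2_{xx}L(z,y)d:y\in M(z)\}\ge\|d\|^2/6$ for all $d$, so that* (2.1) *holds.*

Write $w=(x,s)\in\mathbb R^2\times\mathbb R^3$, and define

$$G_i(x):=W_i(x)+\tfrac1{12}\|x\|^2,\qquad g^\zeta(x):=G(x-\zeta)-W(x).$$

Each $g_i^\zeta$ is the sum of $\|x\|^2/12$ and an affine function. Each $\nabla^2G_i$ has trace $-1/3$. The proof depends on the following lemma, which says that one query cannot locate $\zeta$.

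**Lemma 6.2.** *For each $p$ there is an $\varepsilon\in(0,1)$ with the following property. For each $\zeta\in B(0,1)$, let $h_\zeta$ be a finite convex function that equals $\max_i(g_i^\zeta(x)+s_i)$ whenever $\|x\|<2$. Then every query of size $p$ has, for some $h_\zeta$, a solution with $\|x-\zeta\|>\varepsilon$.*

**Proof.** Suppose that the conclusion fails for some query. We derive a contradiction when $\varepsilon$ is small. All constants depend only on $p$, and the norm of a polynomial is that of its coefficient vector.

For $\|x\|<2$, the query amounts to minimizing the quadratic $\tilde q:=t+q(x,s,v)$ over the vectors $\xi=(x,s,v,a,t)$ that satisfy

$$(x,s,v)\in\Pi,\qquad a_i+s_i\le t\quad(i=1,2,3),\qquad a=g^\zeta(x).$$

Fix an $N\times N$ grid $Z\subset B(0,1)$ with $N>3\cdot2^{p+3}$, and select a solution $\xi_\zeta$ for each $\zeta\in Z$. By assumption its first component satisfies $\|x_\zeta-\zeta\|\le\varepsilon$. There is a set $Z'\subset Z$ of more than $3N$ points whose solutions have the same active inequalities. Let $E$ be the affine space defined by the linear equations and by these inequalities taken as equations, and put $\pi(\xi):=(x,a)$.

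*Two sampling inequalities.* A nonzero polynomial of degree at most three has at most $3N$ zeros on the grid, so it cannot vanish on $Z'$. There are only finitely many possible sets $Z'$. Hence, for small $\varepsilon$,

$$\|\varphi\|\le C\max_{\zeta\in Z'}|\varphi(x_\zeta)|\quad\text{whenever }\deg\varphi\le3.\tag{6.3}$$

The map that sends an affine function $\ell$ on $\mathbb R^5$ to the polynomial $\ell(x,-W(x))$ is injective. Also $\pi(\xi_\zeta)=(x_\zeta,-W(x_\zeta))+O(\varepsilon^2)$. So (6.3) gives, for small $\varepsilon$,

$$\|\ell\|\le C\max_{\zeta\in Z'}|\ell(\pi(\xi_\zeta))|.\tag{6.4}$$

In particular, the points $\pi(\xi_\zeta)$, $\zeta\in Z'$, affinely span $\mathbb R^5$.

*Reduction to a single quadratic.* Let $E_0$ be the set of $\xi\in E$ at which $\tilde q$ is stationary on $E\cap\pi^{-1}(\pi(\xi))$. This is an affine space. For $\zeta\in Z'$, the point $\xi_\zeta$ locally minimizes $\tilde q$ on $E\cap\{a=g^\zeta(x)\}$, so it lies in $E_0$. Hence $\pi(E_0)=\mathbb R^5$.

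The function $\tilde q$ is constant on each fiber of $\pi$ in $E_0$. Thus $\tilde q=\Gamma\circ\pi$ on $E_0$ for a polynomial $\Gamma$ of degree at most two. Composing with an affine right inverse of $\pi|_{E_0}$ through $\xi_\zeta$, we see that

$$x_\zeta\ \text{ is a local minimizer of }\ x\mapsto\Gamma(x,g^\zeta(x)).\tag{6.5}$$

First order optimality in the query provides a vector $y$ in the unit simplex of $\mathbb R^3$, supported on the active indices. For every direction $\dot\xi$ parallel to $E$, it satisfies

$$\langle\nabla q,(\dot x,\dot s,\dot v)\rangle=-\langle y,(g^\zeta)'(x_\zeta)\dot x+\dot s\rangle.$$

Since $\dot t=\langle y,\dot a+\dot s\rangle$ along $E$, the derivative of $\tilde q$ at $\xi_\zeta$ in the direction $\dot\xi$ is $\langle y,\dot a-(g^\zeta)'(x_\zeta)\dot x\rangle$. Therefore the affine map $V:=\nabla_a\Gamma$ sends each $\pi(\xi_\zeta)$ into the simplex. By (6.4), $\|V\|\le C$.

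*The contradiction.* Put $\varphi(x):=\Gamma(x,-W(x))$. This polynomial has degree at most four and does not depend on $\zeta$. Because $\Gamma$ is quadratic,

$$\Gamma(x,g^\zeta(x))=\varphi(x)+\big\langle V\big(x,-W(x)+\tfrac12G(x-\zeta)\big),\,G(x-\zeta)\big\rangle.$$

At $x_\zeta$ the last term has gradient $O(\varepsilon)$, and its Hessian has trace $-\frac13+O(\varepsilon)$. By (6.5), $\nabla\varphi(x_\zeta)=O(\varepsilon)$ for all $\zeta\in Z'$. Applying (6.3) to the components of $\nabla\varphi$ gives $\|\nabla\varphi\|=O(\varepsilon)$, and so $\nabla^2\varphi(x_\zeta)=O(\varepsilon)$. The function in (6.5) therefore has a Hessian of trace $-\frac13+O(\varepsilon)<0$ at a local minimizer, which is impossible. □

**Proof of Theorem 6.1.** We use the scheme of Section 5 with

$$h_k(x,s):=\max_i(g_{k,i}(x)+s_i),\qquad B_k:=B(z_k,r_k)\times\mathbb R^3,$$

where each $g_{k,i}$ is convex and equals $b_k+g_i^{z_k}$ on $B(z_k,r_k)$. Start with $z_0=0$, $b_0=0$ and $g_{0,i}=g_i^{z_0}$.

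Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals one on $B(0,\frac12)$ and has support in the open unit disc. For $\zeta\in B(z_k,\kappa^2r_k)$ consider the candidates

$$g_{k,i}(x)+\chi\Big(\frac{x-z_k}{r_k}\Big)\big[\kappa r_k^2+g_i^\zeta(x)-g_i^{z_k}(x)\big].$$

The difference $g_i^\zeta-g_i^{z_k}$ is affine. Its slope is $O(\kappa^2r_k)$, and its values on $B(z_k,r_k)$ are $O(\kappa^2r_k^2)$. Hence the added term has Hessian $O(\kappa)$. For a sufficiently small absolute constant $\kappa\le\frac12$, the added term is nonnegative and the candidates are convex. They equal $b_{k+1}+g_i^\zeta$ on $B(z_k,r_k/2)$, where $b_{k+1}:=b_k+\kappa r_k^2$.

Put $\rho:=\kappa^2r_k$ and substitute

$$x=z_k+\rho\tilde x,\qquad\zeta=z_k+\rho\tilde\zeta,\qquad s=W(z_k)+\rho W'(z_k)\tilde x+\rho^2\tilde s.$$

Then $g^\zeta(x)+s=\rho^2(g^{\tilde\zeta}(\tilde x)+\tilde s)$, so Lemma 6.2 applies. It yields a candidate for which the next query has a solution with $\|x-\zeta\|>\varepsilon\rho$. Adopt this candidate, with $z_{k+1}:=\zeta$ and $r_{k+1}:=\varepsilon\kappa^2r_k$. Note that $B(z_{k+1},r_{k+1})\subset B(z_k,r_k/2)$.

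The increments are summable, so $g_{k,i}$ converges to a finite convex function $g_i$, while $b_k\to b$ and $z_k\to z$. Since $z\in B(z_k,r_k)$ for all $k$, we have $g_i(z)=b-W_i(z)$. Passing to the limit in the gradient inequality for $g_{k,i}$ at $z_k$ gives $-\nabla W_i(z)\in\partial g_i(z)$.

It follows that $F(x)\ge F(z)+\max_iW_i(x-z)$. It also follows that $y^i:=(-\nabla W_i(z),\mathbf e_i)$ belongs to $M(z)$, where $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^3$. As $d^{\mathrm T}\nabla^2_{xx}L(z,y^i)d=2W_i(d)$, the second order condition holds as stated. Finally,

$$\|x_k-z\|>\tfrac12r_{2k}=\tfrac12r_0(\varepsilon\kappa^2)^{2k}.\qquad\square$$

We close by noting the limits of the two lower bounds. The functions $h$ are built in infinitely many stages, so there is no conflict with the quadratic rates known for structured $h$. The bounds do not cover randomized methods. Nor do they cover methods that place a quadratic model of $f$ inside $h$, such as those of [2, 6], since in our examples that subproblem is P itself. We do not know whether the dependence on $m$ in (4.3) is optimal.

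## References

[1] S. Agmon, "The relaxation method for linear inequalities," *Canadian Journal of Mathematics* 6 (1954) 382–392.

[2] M. Anitescu, "A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming," *SIAM Journal on Optimization* 12 (2002) 949–978.

[3] J.V. Burke, "Second order necessary and sufficient conditions for convex composite NDO," *Mathematical Programming* 38 (1987) 287–302.

[4] J.V. Burke and A. Engle, "Strong metric (sub)regularity of Karush–Kuhn–Tucker mappings for piecewise linear-quadratic convex-composite optimization and the quadratic convergence of Newton's method," *Mathematics of Operations Research* 45 (2020) 1164–1192.

[5] R. Cibulka, A.L. Dontchev and A.Y. Kruger, "Strong metric subregularity of mappings in variational analysis and optimization," *Journal of Mathematical Analysis and Applications* 457 (2018) 1247–1282.

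[6] N. Doikov and Yu. Nesterov, "High-order optimization methods for fully composite problems," *SIAM Journal on Optimization* 32 (2022) 2402–2427.

[7] D. Drusvyatskiy and A.S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," *Mathematics of Operations Research* 43 (2018) 919–948.

[8] D. Fernández and M. Solodov, "Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems," *Mathematical Programming* 125 (2010) 47–73.

[9] R. Fletcher, *Practical Methods of Optimization, Vol. 2: Constrained Optimization* (Wiley, New York, 1981).

[10] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific Journal of Mathematics* 10 (1960) 1257–1261.

[11] W.W. Hager, "Stabilized sequential quadratic programming," *Computational Optimization and Applications* 12 (1999) 253–273.

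[12] N.T.V. Hang and E. Sarabi, "Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems," Preprint, arXiv:2610.13741 (2026).

[13] A.D. Ioffe, "Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality," *SIAM Journal on Control and Optimization* 17 (1979) 266–288.

[14] A.F. Izmailov and M.V. Solodov, *Newton-Type Methods for Optimization and Variational Problems* (Springer, Cham, 2014).

[15] C.-p. Lee and S.J. Wright, "Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions," Preprint, arXiv:2602.10470 (2026).

[16] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[17] A. Mohammadi, B.S. Mordukhovich and M.E. Sarabi, "Parabolic regularity in geometric variational analysis," *Transactions of the American Mathematical Society* 374 (2021) 1711–1763.

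[18] R.T. Rockafellar, "Augmented Lagrange multiplier functions and duality in nonconvex programming," *SIAM Journal on Control* 12 (1974) 268–285.

[19] R.T. Rockafellar and R.J-B Wets, *Variational Analysis* (Springer, Berlin, 1998).

[20] R.S. Womersley, "Local properties of algorithms for minimizing nonsmooth composite functions," *Mathematical Programming* 32 (1985) 69–89.

[21] S.J. Wright, "Superlinear convergence of a stabilized SQP method to a degenerate solution," *Computational Optimization and Applications* 11 (1998) 253–275.
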